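# Approximately Optimal Risk-Averse Routing with Logarithmically Many Reroutings

Claude

*Autonomous unpublished manuscript*

## Abstract

When travel times are random, an adaptive routing policy can be arbitrarily better than any fixed path. A policy, however, may change the route at every vertex. We ask how many times a traveler who always holds a complete route must be given a new one in order to do nearly as well as the optimal policy.

We consider independent, time-invariant, integer travel times and a monotone utility that vanishes from time $T$ on. We show that a randomized policy with $O(\epsilon^{-2}\log T)$ reroutings in expectation obtains a $1-\epsilon$ fraction of the optimal expected utility. The bound does not depend on the graph or the distributions, and the deadline is not relaxed. We prove a matching lower bound for all sufficiently small $\epsilon$ and all $T\ge\epsilon^{-8}$. The main idea is to run a given policy on a simulated clock that has exactly the right distribution, can be sampled in advance, and is unlikely to be behind the true clock.

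## Introduction

A navigation system shows its user a path, and occasionally replaces it. A replacement has a cost: a driver must absorb new directions, or a carrier must rebook a shipment. The two standard models of stochastic routing treat this cost as either infinite or zero. One fixes the path in advance, and the other chooses afresh at every vertex.

Hoy and Nikolova (2015) show how to compute near-optimal policies for monotone utilities on acyclic graphs, and their examples suggest that such policies are far from being paths. The best path can be arbitrarily worse than the best policy. This remains true if the best path is recomputed at every vertex. The optimal decision at a single vertex can also alternate exponentially many times as a function of the clock. These examples raise a quantitative question: how many changes of path does a near-optimal policy need?

For integer travel times and a utility that vanishes from time $T$ on, we show that the worst-case answer is
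$$\Theta\!\left(\frac{\log T}{\epsilon^2}\right)$$
reroutings in expectation. The upper bound holds on every directed graph (Theorem 6). The lower bound holds for small $\epsilon$ and $T\ge\epsilon^{-8}$, on acyclic graphs with a 0-1 utility (Theorem 7). For real travel times, $O(\epsilon^{-2}\log(T/\eta))$ reroutings suffice if an extra delay of $\eta$ is allowed.

The upper bound transforms a given policy and does not use the utility function. Each path shown to the traveler is a simulated run of that policy. One coupling keeps the simulated clock near the true one while seldom disturbing the simulation. A second moves the simulated clock ahead of the true one, with probability $1-\epsilon$, without changing its distribution. This lead absorbs the error of the first coupling, and as it grows, reroutings become rarer.

### Related Work

Adaptive routing under a deadline was formulated by Fan, Kalaba, and Moore (2005). Later work treats general utilities (Hoy and Nikolova 2015), uncertain distributions (Flajolet, Blandin, and Jaillet 2018), and the use of a policy to search for the best fixed path (Niknami and Samaranayake 2014). We know of no earlier bound on the number of reroutings needed for near-optimality.

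The closest results concern the block-adaptive policies of Bhalgat, Goel, and Khanna (2011) for stochastic knapsack, developed by Li and Yuan (2013) and Fu, Li, and Xu (2018). There, a number of blocks depending only on $\epsilon$ suffices if the capacity is enlarged by a factor $1+\epsilon$. Making that enlargement smaller than one unit gives bounds at least polynomial in the capacity. Our dependence on the enlargement is logarithmic, which lets us remove it.

Barak and Talgam-Cohen (2026) study knapsack policies that observe the state only a few times. Example 1 shows that observations and reroutings are very different resources in routing. Other restrictions on adaptivity have been studied in scheduling (Sagnol and Schmidt genannt Waldschmidt 2021) and for controlled diffusions (Krylov 1999).

Our proofs draw on several known ideas. Lazy online learning algorithms use coupling to change decisions rarely while preserving their distribution (Kalai and Vempala 2005; Geulen, Vöcking, and Winkler 2010). A buffer whose content is independent of its past output appears in Burke's theorem (Burke 1956). Pomatto, Strack, and Tamuz (2020) use independent noise to make distributions comparable. We also use maximal coupling and a reduction to fair signs similar to the Mineka coupling (see Lindvall 1992).

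## Problem statement and preliminaries

An agent travels from $s$ to $d$ in a finite directed graph in which every vertex can reach $d$. Parallel edges are allowed. Each traversal of an edge $e$ takes an independent nonnegative time with law $F_e$, observed at the end of the traversal. The laws are arbitrary but do not depend on the time of departure.

A *utility with horizon $T$* is a non-increasing function $u:[0,\infty)\to[0,1]$ with $u(t)=0$ for $t\ge T$. A *policy* $P$ chooses each edge from the history so far, possibly at random. We write $t_P$ for its arrival time and $\mathrm{OPT}=\sup_P \mathbb E\,u(t_P)$, where never arriving has utility zero.

A policy is *bounded* if it always arrives within some fixed number of edges. On an acyclic graph every policy is bounded. In general, bounded policies approach $\mathrm{OPT}$, since we may stop a policy after many edges and then follow a fixed path to $d$.

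A *planned policy* always holds a *plan*, which is a walk from the current vertex to $d$, and it always takes the next edge of its plan. At any vertex it may first replace the plan by another. Each replacement is a **rerouting**. On an acyclic graph, plans are simple paths.

### Notation

We write $\mathrm{TV}$ for total variation distance, $*$ for convolution, and $\|Z\|_2=(\mathbb E Z^2)^{1/2}$. For $\tau>0$, let $\phi_\tau$ be the triangular density $\max\{0,\tau-|z|\}/\tau^2$. For independent $X,X'$ with law $F$, let
$$\alpha(F,\tau)=\mathbb E\min\{1,(X-X')^2/\tau^2\}.$$
All implicit constants are absolute.

## Examples

Two examples show what a logarithmic bound must depend on. The first is a variant of Example 1 of Hoy and Nikolova (2015).

**Example 1.** *A near-optimal policy may have to read the clock $\Omega(\sqrt T)$ times.*

Take a path $s=v_0,v_1,\dots,v_n$ and the deadline $n(n+1)/2$. The edge into $v_i$ is free with probability $1/(2n)$ and otherwise takes time $i$. From each $v_i$, $i\ge1$, a deterministic exit edge reaches $d$ on time exactly when free edges have saved at least $i$ units. Exiting after the first free edge takes at most one rerouting and succeeds with probability above $0.39$.

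Now allow only $k$ readings of the clock, and fix the agent's random choices. If edge $i$ is the only free edge, she must exit at $v_i$. Hence, in the run with no free edge, she must either read the clock or exit at $v_i$. This holds for at most $k+1$ indices. Two or more edges are free with probability below $1/8$. She therefore succeeds with probability at most $(k+1)/(2n)+1/8$.

**Example 2.** *With time-dependent edges, $\Omega(T)$ reroutings may be needed.*

Join $n$ stages in series, with deadline $3n/4$. Each stage has an edge taking time 0 or 1 with equal probability, followed by two instantaneous ferries. One ferry leaves at even times and the other at odd times. An adaptive agent never waits, and arrives at about $n/2$.

The ferry in a plan is the wrong one with probability $1/2$, given the earlier stages. Each wrong ferry costs a unit of time or a rerouting. With high probability, arrival time plus reroutings is therefore at least $n-o(n)$.

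## Tracking

In this section we show how to follow a policy with few reroutings when a bounded error in its clock is acceptable. The starting point is that adding a centered travel time changes a wide triangular distribution only to second order.

**Lemma 1.** *For all $F$ and $\tau$ there is a number $m$ such that the law $\tilde F$ of $X-m$, $X\sim F$, satisfies $\mathrm{TV}(\phi_\tau,\phi_\tau*\tilde F)\le\alpha(F,\tau)$.*

*Proof.* Write $\alpha=\alpha(F,\tau)$ and assume $\alpha<1$. By averaging, some $x_0$ has $\mathbb E\min\{1,(X-x_0)^2/\tau^2\}\le\alpha$. The event $S=\{|X-x_0|\le\tau\}$ then has positive probability. Let $m=\mathbb E[X\mid S]$.

The second derivative of $\phi_\tau$ is a signed measure of total absolute mass $4/\tau^2$, so
$$\|\phi_\tau(\cdot-y)-\phi_\tau+y\phi_\tau'\|_{L^1}\le 2y^2/\tau^2.$$
Put $y=X-m$ and average over $S$, where the linear term has mean zero. This gives
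$$\mathrm{TV}\le \Pr(S^c)+\frac{\mathbb E[(X-m)^2;S]}{\tau^2}\le \Pr(S^c)+\frac{\mathbb E[(X-x_0)^2;S]}{\tau^2}\le\alpha.\qquad\square$$

A *controller* is a bounded policy that announces a tolerance $\tau_i$ along with its $i$th edge $e_i$. We require that $\tau_{i+1}=\tau_i$ or $\tau_{i+1}\ge100\tau_i$. A controller may also halt before reaching $d$, and the agent then completes the trip along a fixed path. Let $I$ be the number of steps the controller takes.

The agent traverses the controller's edges, but reports a *surrogate time* $W_i$ in place of each true time $X_i$. She keeps two numbers $A$ and $B$ hidden from the controller. They are drawn independently from $\phi_\tau$ at the start and whenever the tolerance $\tau$ changes. True times are added to $A$, and surrogate times are taken from $B$.

**Algorithm 1** TRACK — one step, with edge law $F$, tolerance $\tau$, true time $X$, and $m,\tilde F$ from Lemma 1

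1. Draw $Z$ from the conditional law of $Z'$ given $B'+Z'=B$, where $(B',Z')\sim\phi_\tau\otimes\tilde F$. Where this is undefined, draw $Z$ from $\tilde F$.
2. Form the triple $(A+X-m,\;B-Z,\;Z)$. Let $\mu$ be its law when $(A,B,X)\sim\phi_\tau\otimes\phi_\tau\otimes F$. Let $\nu=\phi_\tau\otimes\phi_\tau\otimes\tilde F$.
3. Keep the triple with probability $d(\mu\wedge\nu)/d\mu$. Otherwise *repair* it: redraw it from $\nu-\mu\wedge\nu$, conditioned on having the same coordinate sum.
4. Take the first two coordinates as the new $A,B$. Report $W=m+{}$the third coordinate.

**Lemma 2.** *For every controller, Algorithm 1 can be carried out by a planned policy such that:*

*(a) the controller's run on surrogate times has the same law as a run on true times;*

*(b) $\left|\sum_{i\le I}(X_i-W_i)\right|<5\tau_I$ almost surely;*

*(c) the expected number of reroutings is at most $2\,\mathbb E\sum_{i\le I}\alpha(F_{e_i},\tau_i)$.*

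*Proof.* We show by induction that $(A,B)\sim\phi_\tau\otimes\phi_\tau$ given the controller's history. If this holds before a step, the proposed triple has conditional law $\mu$. Its coordinate sum is $A+B+X-m$, so the sum has law $\phi_\tau*\phi_\tau*\tilde F$ under both $\mu$ and $\nu$.

Subtracting $\mu\wedge\nu$, we see that $\mu-\mu\wedge\nu$ and $\nu-\mu\wedge\nu$ also induce the same measure on the sum. The repair is therefore well defined, and it carries the first of these measures to the second. So the final triple has law $\nu$. This means that $W\sim F$ and that the new $(A,B)$ is independent of $W$, which proves the induction step and (a).

Since the sum is preserved, $X-W$ equals the change in $A+B$. Over a stretch with constant tolerance $\tau$, these changes add up to at most $4\tau$ in absolute value. The distinct tolerances sum to at most $100\tau_I/99$, which gives (b).

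By Lemma 1, the law of $A+X-m$ is within $\alpha(F,\tau)$ of $\phi_\tau$. If $B$ had law $\phi_\tau*\tilde F$, then $(B-Z,Z)$ would have law $\phi_\tau\otimes\tilde F$, so its actual law is within $\alpha(F,\tau)$ of that product. The two parts are independent. A repair therefore has probability $\mathrm{TV}(\mu,\nu)\le2\alpha(F,\tau)$.

It remains to define the plans. Before departure, draw an independent seed for each step. It supplies that step's randomness for line 1, for the controller, and for redrawing $A,B$ after a change of tolerance. Line 3 uses separate randomness. The process above uses each seed only at its own step, so drawing the seeds early does not affect the analysis.

As long as there is no repair, the surrogate times, the values of $B$, and the controller's decisions do not depend on the true times. The agent can thus compute the entire route she will take if no further repair occurs. This route is her plan. It changes only at a repair, which proves (c). $\square$

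## Algorithm

Lemma 2 does not suffice for a hard deadline. A policy may finish with no time to spare, and then any tracking error can be fatal. We now turn a bounded policy $P$ into a controller that builds up spare time.

Throughout this section, replace every travel time $X$ by $\min\{X,T\}$. This changes no utility.

On receiving $W_i$, the controller draws an independent $W_i'\sim F_{e_i}$ and writes
$$\{W_i,W_i'\}=\{c_i-\delta_i,\;c_i+\delta_i\},\qquad W_i=c_i+\delta_i\xi_i,\qquad\delta_i\ge0.$$
Here $\xi_i$ is a fair sign, independent of the unordered pair and of the controller's past. If $\delta_i=0$, it is drawn separately. The controller chooses a sign $\zeta_i$ and gives $P$ the *virtual time* $Y_i=c_i+\delta_i\zeta_i$. Its *lead* is
$$\sum_i(Y_i-W_i)=\sum_i\delta_i(\zeta_i-\xi_i).$$
It takes the edges that $P$ chooses, and halts when $P$ arrives or the virtual times add up to at least $T$.

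The *public history* consists of the choices of $P$, the unordered pairs, the signs $\zeta_i$, and certain flags defined below. The signs $\xi_i$ and the coins below are hidden. We will make each $\zeta_i$ fair given the public history and the current pair, so that $P$ sees exactly the right distribution. The lead must then have mean zero. We arrange for it to be positive most of the time, at the price of a rare large debt.

### Gambles

A gamble tries to add $a$ to the lead, with risk at most $\beta$. Its parameters satisfy $a\ge h>0$ and $0<\beta\le1/2$. A step has *weight* $x=\min\{1,\delta/h\}$. Set
$$k=a/h,\qquad C_0=2^{15},\qquad \theta=\frac{\beta}{12C_0k}.$$

**Algorithm 2** GAMBLE$(a,h,\beta)$

Toss a hidden coin that is *bad* with probability $p=2\beta/3$ and *good* otherwise. For each step assigned to the gamble:

1. Set $g=3p/\beta-2$ and $\kappa=\theta x(1-g^2)^2$.
2. If the coin is good and $\xi=-1$, or bad and $\xi=+1$, raise a flag with probability $2\kappa$.
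3. Without a flag, output $\zeta=\xi$. With a flag, output $\zeta=+1$ with probability $p$ and $\zeta=-1$ otherwise.
4. Update $p$, by Bayes' rule, to the probability of a bad coin given the public history.

The *progress* $y$ is the total weight of flagged steps with $\zeta=+1$. The gamble is *complete* once $y\ge k$.

The public history and the current pair decide which steps are assigned to a gamble. A gamble may also be abandoned at any public stopping time.

**Lemma 3.** *Suppose that the assigned steps have $\delta\le\rho h$, where $\rho\ge1$, and that other steps reveal nothing about the coin. Conditionally on the public history at the start of the gamble:*

*(a) each $\zeta$ is fair given the public history and the current pair, and always $\beta/3<p<\beta$;*

*(b) with a good coin the gamble never lowers the lead, and has raised it by at least $a$ on completion;*

*(c) $\mathbb E\sum x^2=O(k^2/\beta^2)$, where the sum is over assigned steps;*

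*(d) the gamble lowers the lead by at most the public quantity $\Lambda=2\sum_{\text{flagged}}\delta$, and $\|\Lambda\|_2\le24\rho a/\beta$.*

*Proof.* The four public signals have the following probabilities.

| Coin | no flag, $+$ | no flag, $-$ | flag, $+$ | flag, $-$ |
|---|---|---|---|---|
| good | $1/2$ | $1/2-\kappa$ | $\kappa p$ | $\kappa(1-p)$ |
| bad | $1/2-\kappa$ | $1/2$ | $\kappa p$ | $\kappa(1-p)$ |

Hence $\Pr(\zeta=+1)=(1/2-p\kappa)+p\kappa=1/2$. A flagged step leaves $p$ unchanged. An unflagged step changes it by at most $p(1-p)\kappa/(1/2-\kappa)\le4\beta\kappa$. With $q=1-g^2$, this gives
$$|\Delta g|\le12\theta xq^2\le q/4. \tag{1}$$
Since $1-|g|\ge q/2$, the value $g$ stays in $(-1,1)$. This proves (a).

With a good coin, a flag implies $\xi=-1$. The lead then changes only on flagged steps with $\zeta=+1$, where it rises by $2\delta\ge hx$. This proves (b).

For (c), let $\Phi(g)=(1-g^2)^{-2}$, so that $\Phi''(g)\le24(1-g^2)^{-4}$. By (1), the quantity $1-g^2$ is at least $q/2$ between the old and new values of $g$. As $g$ is a martingale for the public history, Taylor's theorem gives
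$$\mathbb E\,\Delta\Phi\le\tfrac12\cdot384q^{-4}\cdot(12\theta xq^2)^2\le C_0\theta^2x^2,$$
conditionally on that history and the current pair.

We always have $y\le k+1\le2k$. The potential $\Psi=\Phi(g)(2k-y)$ is therefore nonnegative, and it starts at $2k$. No step changes both $g$ and $y$, so
$$\mathbb E\,\Delta\Psi\le 2kC_0\theta^2x^2-\Phi(g)\kappa p x=\theta x^2(\beta/6-p)\le-\theta\beta x^2/6.$$
Summing gives $\mathbb E\sum x^2\le12k/(\theta\beta)=144C_0k^2/\beta^2$.

For (d), only flagged steps change the lead, each by at most $2\delta\le2\rho hx$. Let $\Gamma$ be the total weight of flagged steps. A flagged step adds its weight to $y$ with conditional probability $p>\beta/3$, and $y\le2k$. So from any point on, the expected remaining flagged weight is at most $v=6k/\beta$. Expand $\Gamma^2$ and condition at the earlier step of each product. Since weights are at most 1, this gives $\mathbb E\Gamma^2\le2v(1+v)\le4v^2$. Thus $\|\Lambda\|_2\le4\rho hv=24\rho a/\beta$. $\square$

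We also need to play a gamble *only if* some hidden event holds, without revealing whether it does. When the event fails, the controller outputs $\zeta=\xi$. It raises a dummy flag with probability $2\kappa p$ if $\zeta=+1$, and $2\kappa(1-p)$ if $\zeta=-1$. It updates $p$ and $y$ by the same formulas as before.

A dummy signal has the law of the two rows of the table mixed with weights $1-p$ and $p$, just as a real signal does. The public probability of the event therefore stays constant, and $p$ is the probability of a bad coin given the event and the public history. Parts (a), (c) and (d) of Lemma 3 continue to hold. Part (b) holds on the event, and off it the lead does not change.

### Policy Generation

Two difficulties remain. The lead must grow through about $\log T$ scales, so the risks of successive gambles cannot be allowed to add up. Also, a single very large step could create a debt that is never repaid. We handle the first difficulty by repaying before borrowing again, and the second by keeping separate accounts for steps of different sizes.

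The controller has a public *level* $\ell$, initially 0. It sets $H=\eta\,100^\ell$ and announces the tolerance $H/5$.

For $r\ge1$, let $t_r$ be the least multiple of $2^{r-1}$ greater than $\ell$, and let $t_0=t_1=\ell+1$. Account $r\ge0$ has *target* $h_r=\eta\,100^{t_r}$. A step is assigned to account 0 if $\delta<h_1$, and to account $r\ge1$ if $h_r\le\delta<h_{r+1}$. Define
$$\rho_0=1,\qquad\rho_r=100^{2^{r-1}}\ \ (r\ge1),\qquad\beta_r=\epsilon\,2^{-r/4}/7.$$
Note that $\sum_{r\ge0}\beta_r\le\epsilon$.

Account 0 is always *open*. Account $r\ge1$ is open when $t_r$ is an odd multiple of $2^{r-1}$, in which case $h_{r+1}=\rho_rh_r$. Otherwise $h_{r+1}=h_r$ and the account receives no steps. A *round* of an account is a maximal period in which it is open with a fixed target. These definitions give two facts:

* Every step assigned to account $r$ has $\delta\le\rho_rh_r$.
* From one round of account $r$ to the next, its target grows by a factor of at least $100\rho_r$. For $r\ge1$, the factor is in fact at least $\rho_r^2$.

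Each account has a public *debt* $D_r$, initially 0. It may also carry a hidden *mark*, initially absent.

**Algorithm 3** ROUND$(r)$ — played on the steps assigned to account $r$

1. *Repay.* Play GAMBLE$(D_r+h_r,\,h_r,\,1/2)$ only if the account is marked, in the sense above. On completion, remove the mark if the coin is good.
2. *Borrow.* Play GAMBLE$(h_r,\,h_r,\,\beta_r/2)$, marking the account at the outset if the coin is bad. On completion, set $\ell\leftarrow t_r$.

If a change of level ends the round, the current gamble is abandoned. Whenever a gamble is completed or abandoned, its $\Lambda$ is added to $D_r$.

The signal at a step depends only on the public history, fresh randomness, and the hidden variables of one account. By induction, the hidden variables of different accounts are independent given the public history. A step therefore reveals nothing about the other accounts, and Lemma 3 applies to every gamble.

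### Error Bounds

**Lemma 4.** *Until the controller halts, the virtual run has the law of a true run of $P$. Given the final public history, with probability at least $1-\epsilon$ the final lead is nonnegative, and is at least $H$ if $\ell>0$.*

*Proof.* By Lemma 3(a), given the public past, $Y_i$ is a uniformly chosen member of a pair of independent samples from $F_{e_i}$. Thus $Y_i\sim F_{e_i}$, which proves the first claim.

Next, the public probability that account $r$ is marked never exceeds $\beta_r$. It is constant during repayment, and completing the repayment multiplies it by $p<1/2$. Borrowing therefore starts with probability at most $\beta_r/2$ of an old mark. Its signals reveal nothing about that mark, and its own coin is bad with public probability less than $\beta_r/2$. By a union bound, no account is marked with probability at least $1-\epsilon$.

Let $L_r$ be the part of the lead due to the steps of account $r$. Between gambles, $L_r\ge-D_r$ by Lemma 3(d). Let $h_r^-$ be the target of the account's last completed borrowing, or 0 if there is none. We claim that $L_r\ge h_r^-$ whenever the account is unmarked. There are three cases to check.

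* Repayment does not change $L_r$ for an unmarked account.
* An account that loses its mark has $L_r\ge-D_r+(D_r+h_r)\ge h_r^-$, where $D_r$ is the debt at the start of the round.
* An account that is unmarked while borrowing has a good coin. So $L_r$ does not fall, and it has risen by at least $h_r$ on completion.

If no account is marked, the lead is thus at least $\sum_r h_r^-\ge0$. If $\ell>0$, the account that last set the level has $h_r^-=H$. $\square$

### Number of reroutings

**Lemma 5.** *For $\eta\le T/2$, the controller satisfies*
$$\mathbb E\sum_{i\le I}\alpha(F_{e_i},\tau_i)=O\big(\epsilon^{-2}\log(T/\eta)\big).$$

*Proof.* The left side equals $\mathbb E\sum_i\min\{1,100\delta_i^2/H^2\}$, with $H$ taken at step $i$. A step of account 0 has weight $x=\delta/(100H)$, and every other step has weight 1. The left side is therefore at most $10^6\,\mathbb E\sum_i x_i^2$.

Fix an account $r$. Let $z_j$ be the ratio $D_r/h_r$ at the start of its $j$th round, or 0 if there is no such round. Apply Lemma 3(d) to both gambles of the round, and use the growth of the target:
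$$\|z_{j+1}\|_2\le\frac{\|z_j\|_2+48\rho_r(\|z_j\|_2+1)+48\rho_r/\beta_r}{100\rho_r}\le\frac{\|z_j\|_2}2+\frac1{\beta_r}.$$
Since $z_1=0$, we have $\|z_j\|_2\le2/\beta_r$ for all $j$. By Lemma 3(c), the expected contribution of round $j$ to $\sum x_i^2$ is
$$O\big(\mathbb E(z_j+1)^2+\beta_r^{-2}\big)=O\big(2^{r/2}\epsilon^{-2}\big).$$

We now count rounds. Let $J=\lfloor\log_{100}(T/\eta)\rfloor$. A step with $\zeta=+1$ has $Y=c+\delta\ge2\delta$, so when a borrowing is completed the virtual clock is at least its target. The controller halts once that clock reaches $T$. Hence every step is taken at a level $\ell\le J$, and only the first $J+1$ rounds of account 0 can receive steps.

Account $r\ge1$ receives a step only if $h_r\le\delta\le T$, which forces $t_r\le J$. So only its first $\lfloor J/2^{r-1}\rfloor$ rounds can receive steps. Altogether,
$$\mathbb E\sum_ix_i^2=O(\epsilon^{-2})\Big(J+1+\sum_{r\ge1}J\,2^{1-r/2}\Big)=O\big(\epsilon^{-2}(J+1)\big).\qquad\square$$

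**Theorem 6.** *Let $P$ be a bounded policy, $0<\epsilon<1$ and $0<\eta\le T/2$. There is a randomized planned policy $Q$ with $O(\epsilon^{-2}\log(T/\eta))$ expected reroutings such that, for every utility $u$ with horizon $T$,*
$$\mathbb E\,u(t_Q)\ge(1-\epsilon)\,\mathbb E\,u(t_P+\eta).$$
*If $T\ge2$ and all travel times are integers, with $T$ also an integer, then $O(\epsilon^{-2}\log T)$ expected reroutings suffice for $\mathbb E\,u(t_Q)\ge(1-\epsilon)\,\mathbb E\,u(t_P)$. For any given $u$, they also suffice for $\mathbb E\,u(t_Q)\ge(1-\epsilon)\,\mathrm{OPT}$.*

*Proof.* Apply Lemma 2 to the controller above. Lemmas 2(a), 2(c) and 5 bound the number of reroutings. By Lemma 2(b), $\sum X_i<\sum W_i+H$, where $H$ has its final value. On the event of Lemma 4, the lead is at least $H$ if $\ell>0$, while $H=\eta$ and the lead is nonnegative if $\ell=0$. In both cases,
$$\sum_{i\le I}X_i<\sum_{i\le I}Y_i+\eta. \tag{2}$$

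The total $\sum Y_i$ is public, and (2) has probability at least $1-\epsilon$ given the public history. If $\sum Y_i<T$, the agent has reached $d$ after step $I$. Otherwise $u(\sum Y_i+\eta)=0$. Hence
$$\mathbb E\,u(t_Q)\ge(1-\epsilon)\,\mathbb E\,u\Big(\sum Y_i+\eta\Big)=(1-\epsilon)\,\mathbb E\,u(t_P+\eta).$$

For integer times take $\eta=1$. Both sums in (2) are integers, so $\sum X_i\le\sum Y_i$. For the last claim, apply this with $\epsilon/2$ to a bounded policy of value at least $(1-\epsilon/2)\mathrm{OPT}$. $\square$

## Lower Bound

Utilities are at most 1, so Theorem 6 also gives additive error $\epsilon$. We now show that even this weaker guarantee can require as many reroutings.

**Theorem 7.** *There are constants $c,\epsilon_0>0$ such that the following holds for every $\epsilon\le\epsilon_0$ and every integer $T\ge\epsilon^{-8}$. There is an acyclic instance with integer travel times and $u(t)=\mathbf 1[t<T]$ on which every planned policy of value at least $\mathrm{OPT}-\epsilon$ makes at least $c\,\epsilon^{-2}\log T$ reroutings in expectation.*

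*Proof.* We build a chain of stages in which the agent gains by correcting the parity of her clock before a lottery. She does not know which lottery she will win, so she must correct it in most stages.

*The instance.* For integers $N,J$ chosen below, set
$$n=NJ,\qquad w_i=2^{\lfloor(i-1)/N\rfloor},\qquad R=5N2^J,\qquad\gamma=\frac1{2n}.$$
Stage $i\in\{1,\dots,n\}$ has four consecutive parts:

1. A *noise edge*, taking time 0 or $w_i$ with equal probability.
2. Two parallel *parity edges*. The even edge takes $0,2w_i,4w_i$ with probabilities $\frac18,\frac34,\frac18$. The odd edge takes $w_i$ or $3w_i$ with equal probability.
3. A *lottery edge*, taking time 0 with probability $\gamma$ (a *win*) and time $2iR$ otherwise.
4. A choice between an *exit edge* to $d$ and, if $i<n$, the next stage.

Both parity edges have mean $2w_i$, variance $w_i^2$, and third central moment 0. Their fourth central moments are $4w_i^4$ and $w_i^4$.

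Let $S_i$ be the time spent on noise and parity edges in stages $1,\dots,i$, and let $m_i=\frac52\sum_{j\le i}w_j$. Write $\lceil\cdot\rceil_i$ for rounding up to a multiple of $2w_i$. Note that $S_i\le R$. Define
$$f(z)=\frac{3-\tanh z}4\in\left(\tfrac12,1\right),\qquad f_i(\sigma)=f\!\left(\frac{\sigma-m_i}{\sqrt N\,w_i}\right).$$
Let $c_1=\min_{|z|\le4}|f'(z)|\in(0,1)$ and $c_2=\sup_z|f^{(4)}(z)|$.

For an agent who takes exit $i$ at time $t$, put $\sigma=t-\sum_{j<i}2jR$. We choose the law of the exit so that she arrives before $T$ with probability $f_i(\lceil\sigma\rceil_i)$ if $\sigma\le R$, and 0 otherwise. This probability is non-increasing in $t$ and vanishes for $t>n^2R$. An integer travel time realizes it whenever $n^2R<T$.

*The value of a policy.* Exiting without a win has value 0. So does exiting at stage $i$ with a single win at an earlier stage, since then $\sigma\ge2R$. Immediately after a first win at stage $i$, exiting has value $f_i(\lceil S_i\rceil_i)>1/2$. Continuing requires another win, and has value at most $n\gamma=1/2$.

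Let $Q$ be a planned policy with at most $K$ expected reroutings. If it is about to exit before the last stage without a win, let it follow a fixed path to the last exit instead. This does not lower its value, and it adds no rerouting between a noise edge and a parity edge.

Write $\Pr_0$ and $\mathbb E_0$ for the run in which every lottery is lost. Let $\pi_i=\gamma(1-\gamma)^{i-1}\in[\gamma/2,\gamma]$. Conditioning on the first win shows that the value of $Q$ is at most
$$\sum_{i=1}^n\pi_i\,\mathbb E_0\,f_i(\lceil S_i\rceil_i). \tag{3}$$
Equality holds for a policy that exits at its first win.

Let $P$ be the policy that makes each $S_i$ a multiple of $2w_i$ and exits at its first win. It can do so because $2w_{i-1}$ is a multiple of $w_i$. Its value is (3) without the rounding.

*Without rounding, all policies are nearly equal.* Fix $i$ and a policy. Following Lindeberg's replacement argument, replace its parity choices by the even edge, one stage at a time from stage $i$ down to stage 1. When stage $j$ is replaced, the later increments are independent of the past. The two parity edges have the same first three moments, so Taylor's theorem bounds the change in $\mathbb E_0f_i(S_i)$ by
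$$\frac{5c_2\,w_j^4}{24N^2w_i^4}.$$
Since $\sum_{j\le i}w_j^4\le\frac{16}{15}Nw_i^4$, the values of $\mathbb E_0f_i(S_i)$ under $P$ and $Q$ differ by at most $c_2/N$.

*Rounding is costly without rerouting.* Let $r_i$ be the $\Pr_0$-probability that $Q$ reroutes between the noise edge and the parity edge of stage $i$. All lotteries are lost with probability at least $1/2$, so $\sum_ir_i\le2K$.

The plan held on the noise edge already names a parity edge, whose time modulo $2w_i$ is deterministic. If that plan is kept, exactly one of the two noise values leads to $\lceil S_i\rceil_i-S_i\ge w_i$. Therefore
$$\Pr\nolimits_0\big(\lceil S_i\rceil_i-S_i\ge w_i\big)\ge\tfrac12-r_i.$$

The sequence $S_i-m_i$ is a martingale with variance $\frac54\sum_{j\le i}w_j^2\le\frac53Nw_i^2$. By Chebyshev's inequality, $|S_i-m_i|\le3\sqrt Nw_i$ with probability at least $3/4$. When both events hold, rounding lowers $f_i$ by at least $c_1/\sqrt N$, and rounding never raises $f_i$. Combining these estimates with (3),
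$$\mathrm{OPT}-\mathbb E\,u(t_Q)\ \ge\ \sum_i\pi_i\left[\frac{c_1}{\sqrt N}\Big(\frac14-r_i\Big)-\frac{c_2}N\right]\ \ge\ \frac{c_1}{\sqrt N}\Big(\frac1{16}-\frac Kn\Big)-\frac{c_2}{2N}.$$

*Parameters.* Take $N=\lfloor(c_1/(128\epsilon))^2\rfloor$ and $J=\lfloor\frac18\log_2T\rfloor$. Since $N\le\epsilon^{-2}\le T^{1/4}$, for small enough $\epsilon_0$ we have
$$n^2R=5N^3J^22^J\le5J^2T^{7/8}<T.$$
If $K\le n/32$ and $\epsilon_0$ is small enough, the loss is at least $c_1/(64\sqrt N)\ge2\epsilon$. A loss of at most $\epsilon$ therefore requires $K>NJ/32=\Omega(\epsilon^{-2}\log T)$. $\square$

## Extensions

**A limit on every trip.** For integer travel times, let the agent keep her current plan once she has used $1/\epsilon$ times the bound of Theorem 6. By Markov's inequality, this costs at most a further $\epsilon$ of utility. Thus $O(\epsilon^{-3}\log T)$ reroutings on every trip suffice for additive error $2\epsilon$. The dependence on $T$ is optimal by Theorem 7. We have not determined the optimal power of $\epsilon$ under such a limit.

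**Using an existing routing table.** The policy $Q$ consults $P$ only by simulating it, once per plan. On an acyclic graph whose longest path has $L$ edges, it makes $O(L\epsilon^{-2}\log(T/\eta))$ table look-ups in expectation. In particular, $P$ may be the table computed by Hoy and Nikolova (2015).

**Utilities that depend on the route.** Until the controller halts, the true and virtual runs use the same edges, and these edges are public. The comparison with $P$ in Theorem 6 therefore also holds when each route has its own utility with horizon $T$, for instance because of tolls.

## Conclusion

With independent, time-invariant, integer travel times, $O(\epsilon^{-2}\log T)$ expected reroutings recover a $1-\epsilon$ fraction of the optimal utility on any graph. This is optimal up to a constant factor for small $\epsilon$ and $T\ge\epsilon^{-8}$. Recomputing the best path at every vertex can lose almost all of the utility, whereas resampling a simulated path a logarithmic number of times loses almost none. The constants in our proof are large, and finding a version with practical constants remains open.

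## References

Barak, Z., and Talgam-Cohen, I. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

Bhalgat, A.; Goel, A.; and Khanna, S. 2011. Improved approximation results for stochastic knapsack problems. In *SODA*.

Burke, P. J. 1956. The output of a queuing system. *Operations Research* 4(6).

Fan, Y.; Kalaba, R. E.; and Moore, J. E. 2005. Arriving on time. *Journal of Optimization Theory and Applications* 127(3):497–513.

Flajolet, A.; Blandin, S.; and Jaillet, P. 2018. Robust adaptive routing under uncertainty. *Operations Research* 66(1).

Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. In *ICALP*.

Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*.

Hoy, D., and Nikolova, E. 2015. Approximately optimal risk-averse routing policies via adaptive discretization. In *AAAI*.

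Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Krylov, N. V. 1999. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* 4.

Li, J., and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. In *STOC*.

Lindvall, T. 1992. *Lectures on the Coupling Method*. Wiley.

Niknami, M., and Samaranayake, S. 2014. Tractable pathfinding for the stochastic on-time arrival problem. arXiv:1408.4490.

Pomatto, L.; Strack, P.; and Tamuz, O. 2020. Stochastic dominance under independent noise. *Journal of Political Economy* 128(5).

Sagnol, G., and Schmidt genannt Waldschmidt, D. 2021. Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.
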